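# The confounder as an instrument in partial covariate adjusted regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial covariate adjusted regression (Şentürk and Nguyen, 2009), the response and some predictors are multiplied by unknown functions of an observed confounder. The other predictors are undistorted and may depend on the confounder. We determine how smooth the distortions must be for root-$n$ estimation of the coefficients of the undistorted predictors. We assume positive distortions, a bounded nondegenerate design and an independent error with positive variance. The conditional law of the undistorted predictors need not be smooth, but their means must vary, with full rank, across fixed strata of the confounder. For a $d$-dimensional confounder, root-$n$ estimation is then possible if the response distortion has Hölder smoothness above $d/2$, however small the positive smoothness of the other distortions. It is also possible if all distortions have smoothness above $d/4$. Outside the closure of this nonconvex region, every estimator loses a power of $n$ in the worst case. Without the condition on the strata, the predictor distortions need smoothness at least $d/2$. With heteroscedastic errors, the response distortion does.

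### Keywords

Binning; Instrumental variables; Minimax lower bounds; Multiplicative distortion; Varying-coefficient models

## 1 Introduction

Covariate adjusted regression (CAR) was introduced by Şentürk and Müller (2005, 2006) for data in which an observed confounder $U$, such as body mass index, multiplies the variables of interest by unknown factors. Şentürk and Nguyen (2009) added predictors that are recorded without distortion. In their diabetes example, glucose concentration and blood pressure are adjusted for body mass index, whereas age and skin fold thickness enter as measured. Their partial covariate adjusted regression (PCAR) model is

$$
Y=\gamma_0+\gamma^{\mathrm T}X+\delta^{\mathrm T}Z+e,\qquad \tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r, \tag{1}
$$

where only $(\tilde Y,\tilde X,Z,U)$ is observed. The latent predictors $X$ are independent of $U$, but $Z$ need not be. They showed that this dependence can make the CAR estimator of $\delta$ inconsistent, and they obtained a root-$n$ estimator by averaging regressions fitted in bins of $U$. Their theory assumes a scalar confounder, twice continuously differentiable distortions, and a Lipschitz condition on the dependence of $Z$ on $U$.

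Our goal is to find how far the smoothness conditions for estimating $\delta$ can be lowered. We let $U$ have dimension $d$, give $\psi$ and the $\phi_r$ Hölder smoothness $s_\psi>0$ and $s_\phi>0$, and impose no smoothness on the law of $Z$ given $U$. Results for related functionals (Robins et al., 2008, 2009) suggest that all distortions should then need smoothness $d/2$. The reason is that $Z$ can follow the fluctuations of a distortion inside a bin, which biases the bin regression at first order.

Less is needed when $Z$ also depends on $U$ at a visible scale. In the diabetes data, for instance, the reported correlation between skin fold thickness and body mass index is 0.67. Since $(X,e)$ is independent of $U$, the mean of $Y$ differs between strata of $U$ only through $Z$. Thus $U$ would be an instrument for $Z$ if $Y$ were observed. Moreover, $\psi$ multiplies the error along with the rest of the response, so the residual scale tells us how to pass from $\tilde Y$ to $Y$.

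Suppose that the stratum means of $Z$ have a nonsingular covariance matrix, and that the boundedness and nondegeneracy conditions of Section 2 hold. We prove that the following table decides whether $\delta$ can be estimated uniformly at the root-$n$ rate.

| | $0<s_\phi<d/4$ | $s_\phi>d/4$ |
|---|---|---|
| $s_\psi>d/2$ | possible | possible |
| $d/4<s_\psi<d/2$ | impossible | possible |
| $0<s_\psi<d/4$ | impossible | impossible |

The model is specified in Section 2, and two estimators are constructed in Section 3. Upper and lower bounds are stated in Section 4 and proved in Section 5, with auxiliary lemmas in the Appendix. Section 6 discusses what remains open.

Other methods for distorted data recover $\psi$ from the conditional mean, absolute mean or variance of $\tilde Y$ given $U$ (Cui et al., 2009; Delaigle, Hall and Zhou, 2016; Zhang, 2019). They rely on independence of $Y$ and $U$, which generally fails in (1). Our use of the residual scale is closest to Zhang's variance calibration. Variance restrictions have also been used to identify effects without a valid instrument (Lewbel, 2012; Tchetgen Tchetgen, Sun and Walter, 2021). The value $d/4$ is familiar from the estimation of an error variance in the presence of a rough mean (Robins et al., 2008; Wang et al., 2008; Aronow and Lopatto, 2026). Here the noise scale is itself a rough nuisance function, and the target is a regression coefficient. To our knowledge, the region in the table has not been obtained before.

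## 2 Partial covariate adjusted regression with rough dependence

We observe $n$ independent copies of $O=(\tilde Y,\tilde X,Z,U)$ from (1), with $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $U\in[0,1]^d$ and fixed $p,q,d\ge1$. The vector $X$ is independent of $U$. The error is independent of $(X,Z,U)$ and has mean zero and variance $\sigma^2>0$. The distortions are positive and satisfy the usual identifiability conditions

$$
E\psi(U)=E\phi_r(U)=1. \tag{2}
$$

Write $M=\gamma_0+\gamma^{\mathrm T}X+\delta^{\mathrm T}Z$, and set $X_0=\tilde X_0=\phi_0=1$.

Fix an integer $\ell$ and divide $[0,1]^d$ into cubes of side $2^{-\ell}$, called *strata*. They do not change with $n$. Define

$$
H=E(Z\mid\text{stratum of }U)-EZ,\qquad \Sigma=E(HH^{\mathrm T}).
$$

We assume that $\Sigma$ is nonsingular. By martingale convergence, this holds for some $\ell$ whenever $\operatorname{var}\{E(Z\mid U)\}$ is nonsingular. For $q=1$, it therefore covers every law with $\operatorname{cov}\{\psi(U),Z\}\neq0$, the situation that motivated the PCAR estimator.

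The between-strata slope of a random variable $\xi$ is $\mathcal S(\xi)=\Sigma^{-1}E(H\xi)$. Since $E(HZ^{\mathrm T})=\Sigma$ and $(X,e)$ is independent of $U$,

$$
\mathcal S(Y)=\mathcal S(M)=\delta. \tag{3}
$$

Let $\mathcal P=\mathcal P(s_\psi,s_\phi,\ell,K)$ be the class of models satisfying conditions (A1)–(A6) in Section 5. These make the preceding assumptions uniform through a constant $K$. They also require bounded, conditionally noncollinear predictors, nonzero means $EX_r$, a fourth error moment, and a density of $U$ bounded above and below.

The main additions to the assumptions of Şentürk and Nguyen (2009) are the lower bounds on $\Sigma$, $\psi$ and $\sigma$. Their Lipschitz conditions on the design are dropped. Throughout, put

$$
s=\min(s_\psi,s_\phi),\qquad s^*=\max(s_\psi,2s).
$$

## 3 Estimation procedure

Fix $\eta\in(0,1/2)$. Divide $[0,1]^d$ into $m=h^{-d}$ cubic *bins* of side $h$, where $n^\eta\le m\le n^{1-\eta}$. Let $j(U)$ be the bin containing $U$, and let $E_j$ denote expectation conditional on bin $j$. Within each bin, rescale $U$ to local coordinates in $[0,1]^d$, and put $D=\lceil s_\psi\rceil-1$.

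Let $W$ list all products of a monomial of degree at most $5D$ in the local coordinates with a monomial of degree at most two in $(\tilde X,Z,\tilde Y)$. Set $\mu_j=E_jW$. Both estimators are built from quantities of the form

$$
T=EF(O,\mu_{j(U)}),
$$

where $F$ is known and smooth in its second argument.

We estimate $T$ by Taylor expansion with sample splitting, an established method of bias reduction (Robins et al., 2008; Koltchinskii and Li, 2023). Take an integer $N>1/\eta$ and split the sample into equal parts $0,\ldots,N$, discarding any remainder. In part 0, divide the observations of bin $j$ into $\lceil16\log n\rceil$ nearly equal groups. Let $\hat\mu_j$ be the coordinatewise median of the group means of $W$. For $1\le k<N$, let $\bar W_{jk}$ be the mean of $W$ over bin $j$ in part $k$. Define

$$
\hat F_j(o)=\sum_{k=0}^{N-1}\frac1{k!}\,\partial_\mu^kF(o,\hat\mu_j)\,[\bar W_{j1}-\hat\mu_j,\ldots,\bar W_{jk}-\hat\mu_j]. \tag{4}
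$$

Average $\hat F_{j(U_i)}(O_i)$ over part $N$, and then average over the cyclic rotations of the parts. We denote the result by $\hat E(F)$. Undefined expressions are set to zero. If $\hat H_{\mathcal C}$ and $\hat\Sigma$ are the sample versions of $H$ on stratum $\mathcal C$ and of $\Sigma$, put

$$
\hat{\mathcal S}(F)=\hat\Sigma^{-1}\sum_{\mathcal C}\hat H_{\mathcal C}\,\hat E(F\,1\{U\in\mathcal C\}).
$$

It remains to choose $F$. In each bin, let

$$
G=\sum_{r=0}^p\beta_r(U)\tilde X_r+\beta_Z(U)^{\mathrm T}Z
$$

be the population least squares fit to $\tilde Y$ with polynomial coefficients of degree at most $D$. For $D=0$, this is the population version of the PCAR bin regression. Let $\Pi$ be the population least squares projection, in each bin, onto polynomials in $U$ of degree at most $D$. Put $R=\tilde Y-G$ and $v=\Pi(R^2)$. The coefficients of $G$ and $v$ are known rational functions of $\mu_j$.

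The first estimator is

$$
\hat\delta_{\mathrm I}=\hat E(A)\,\hat{\mathcal S}(B),\qquad
A=\frac{R^2+v}{2v^{1/2}},\qquad
B=\frac{\tilde Y}{v^{1/2}}-\frac{G(R^2-v)}{2v^{3/2}}. \tag{5}
$$

Here $A$ measures $\sigma\psi(U)$ and $B$ measures $M/\sigma$. The second term of $B$ uses the squared residual to correct for fluctuations of $\psi$ that are too fine for the bin to resolve.

The second estimator is designed for very rough $\phi_r$. It rests on the fact that $(X,Y-\delta^{\mathrm T}Z)$ is independent of $U$. We construct approximations $\omega_k$ to a constant multiple of $1/\psi$, starting with $\omega_0=(E_jR^2)^{-1/2}$ in bin $j$.

Take $J=\lceil s_\psi/\min(s,1)\rceil$ and split the data into equal subsamples $0,\ldots,J$. For $k<J$, use subsample $k$ to compute

$$
\hat\vartheta=\hat{\mathcal S}(\omega_k\tilde Y),\qquad
\hat c_r=\frac{\hat E(\tilde X_rV)}{\hat E(\tilde X_r)}\quad(0\le r\le p),\qquad
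\hat c_*=\hat E(V^2).
$$

Here $V=\omega_k\tilde Y-\hat\vartheta^{\mathrm T}Z$, and $\hat E$ is applied term by term after expanding in $\hat\vartheta$. Holding these estimates fixed, set

$$
\Psi=V^2-\hat c_*-2\omega_k\sum_{r=0}^p\beta_r\tilde X_r(V-\hat c_r),\qquad
\omega_{k+1}=\Pi\{\omega_k(1-\Psi/2)\}. \tag{6}
$$

In each bin, $\omega_k$ is a polynomial whose coefficients are known functions of $\mu_j$ and of earlier estimates, so (4) applies. From the last subsample, compute

$$
\hat\delta_{\mathrm{II}}=\hat E(1/\omega_J)\,\hat{\mathcal S}(\omega_J\tilde Y). \tag{7}
$$

## 4 Asymptotic properties

The first theorem shows that $\hat\delta_{\mathrm I}$ squares the approximation error of the bins. The order of the error of $\hat\delta_{\mathrm{II}}$ does not involve $s_\phi$ at all.

### Theorem 1

*Under conditions (A1)–(A6) in Section 5, with $s_\psi,s_\phi>0$ and $n^\eta\le m\le n^{1-\eta}$, it holds uniformly over $\mathcal P$ that*

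$$
\hat\delta_{\mathrm I}-\delta=O_p(n^{-1/2}+h^{2s}),\qquad
\hat\delta_{\mathrm{II}}-\delta=O_p(n^{-1/2}+h^{s_\psi}).
$$

*If $h^{2s}=o(n^{-1/2})$, then for each fixed model in $\mathcal P$, $\sqrt n(\hat\delta_{\mathrm I}-\delta)$ is asymptotically normal with mean zero and the covariance matrix of*

$$
\delta\left\{\psi(U)\frac{1+e^2/\sigma^2}{2}-1\right\}+\Sigma^{-1}H\nu, \tag{8}
$$

*where $\nu=\gamma^{\mathrm T}(X-EX)+e-M(e^2/\sigma^2-1)/2$.*

Take $m\asymp n^{1-\eta}$ with $\eta$ small. If $s^*>d/2$, one of the two estimators is then root-$n$ consistent. If $s^*=d/2$, the rate $n^{-1/2+c}$ is attainable for every $c>0$. The next theorem shows that the threshold $d/2$ for $s^*$ is sharp.

### Theorem 2

*Let $\ell\ge q$ and let $K$ be sufficiently large. If $s^*<d/2$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\hat\delta}\ \sup_{P\in\mathcal P}P\left(|\hat\delta-\delta|\ge n^{-1/2+c}\right)\ge\frac12, \tag{9}
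$$

*where the infimum is over all estimators.*

Theorem 1 uses two features that play no part in the construction of the PCAR estimator: variation of $Z$ between strata and constancy of the error variance. Neither can be removed.

### Theorem 3

*Let $\ell\ge q$ and let $K$ be sufficiently large. Then (9) holds for some $c>0$ in each of the following settings.*

*(i) Condition (A6), the lower bound on $\Sigma$, is deleted, and $s_\phi<d/2$.*

*(ii) The class is enlarged to allow $e=\sigma(Z)\varepsilon$, with $1/2\le\sigma(\cdot)\le2$ and $\varepsilon$ an independent standard normal variable, and $s_\psi<d/2$.*

**Remark.** Consider $s_\psi=s_\phi=2$, which corresponds to the smoothness assumed by Şentürk and Nguyen (2009). Over $\mathcal P$, root-$n$ estimation is possible for $d\le7$ and impossible for $d\ge9$. In either enlarged class of Theorem 3, it is already impossible for $d\ge5$.

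## 5 Proofs of the main results

The class $\mathcal P$ is defined by the following technical conditions.

- (A1) $U$ has a density on $[0,1]^d$ with values in $[1/K,K]$.
- (A2) $X$ is independent of $U$, and $e$ is independent of $(X,Z,U)$. Also $Ee=0$, $\sigma^2\ge1/K$ and $Ee^4\le K$.
- (A3) $|X|$, $|Z|$ and the regression coefficients are bounded by $K$, and $|EX_r|\ge1/K$.
- (A4) The distortions satisfy (2) and are at least $1/K$. Their Hölder norms satisfy $\|\psi\|_{C^{s_\psi}}\le K$ and $\|\phi_r\|_{C^{s_\phi}}\le K$.
- (A5) For $\chi=(1,X^{\mathrm T},Z^{\mathrm T})^{\mathrm T}$, the eigenvalues of $E(\chi\chi^{\mathrm T}\mid U)$ are almost surely at least $1/K$.
- (A6) The eigenvalues of $\Sigma$ are at least $1/K$.

We use the following conventions.

1. The $C^a$ norm controls the derivatives of order less than $a$, and the Hölder constants of exponent $a-\lceil a\rceil+1$ of the highest of them.
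2. Deterministic $O(\cdot)$ bounds are uniform over bins and over $\mathcal P$. The symbol $\tilde O(\cdot)$ allows an additional fixed power of $\log n$.
3. $\bar E$ denotes expectation given $(X,Z,U)$.
4. $F$ is *admissible* if, on a ball of fixed radius about each $\mu_j$, it and its $\mu$-derivatives through order $N$ are bounded by $C(1+\tilde Y^2)$ almost surely in bin $j$.

### Proof of Theorem 1

*The first estimator.* By Lemma 2,

$$
G=\psi M+O(h^s),\qquad \bar ER^2=\sigma^2\psi^2+O(h^{2s}),\qquad \sigma^2\psi^2=v(1+\kappa),
$$

where $\kappa=\kappa(U)=O(h^s)$. Substitution in (5) gives

$$
\begin{aligned}
\bar EA&=v^{1/2}(1+\kappa/2)+O(h^{2s})=\sigma\psi+O(h^{2s}),\\
\bar EB&=\frac M\sigma(1+\kappa)^{1/2}(1-\kappa/2)+O(h^{2s})=\frac M\sigma+O(h^{2s}).
\end{aligned} \tag{10}
$$

By (2) and (3), $EA=\sigma+O(h^{2s})$ and $\mathcal S(B)=\delta/\sigma+O(h^{2s})$.

For large $n$, the Gram matrices and $v$ are uniformly bounded below, by Lemma 2. Thus $A$ and $B1\{U\in\mathcal C\}$ are admissible. Lemma 1(a) and the root-$n$ consistency of the sample stratum means and proportions give the first bound.

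For normality, regard $A$ and $B$ as functions of $G$ and $v$. Then

$$
\begin{aligned}
\partial_GA&=-\frac R{v^{1/2}},&\qquad \partial_vA&=-\frac{R^2-v}{4v^{3/2}},\\
\partial_GB&=\frac{2GR-(R^2-v)}{2v^{3/2}},&\qquad
\partial_vB&=-\frac R{2v^{3/2}}+\frac{3G(R^2-v)}{4v^{5/2}}.
\end{aligned}
$$

Each has conditional mean $O(h^s)$ given $(X,Z,U)$. The $\mu$-derivatives of $G$ and $v$ are bounded functions of these variables. Hence Lemma 1(b) applies, with the $L_2$ limits

$$
A^\circ=\sigma\psi(1+e^2/\sigma^2)/2,\qquad
B^\circ=(\gamma_0+\gamma^{\mathrm T}EX+\delta^{\mathrm T}Z+\nu)/\sigma.
$$

Write $\mathbb P_n$ for a sample mean. When $h^{2s}=o(n^{-1/2})$, (10) gives

$$
\hat E(A)=\mathbb P_nA^\circ+o_p(n^{-1/2}),\qquad
\hat{\mathcal S}(B)=\hat\Sigma^{-1}\mathbb P_n(\hat HB^\circ)+o_p(n^{-1/2}).
$$

Now $\mathbb P_n\hat H=0$, $\mathbb P_n(\hat HZ^{\mathrm T})=\hat\Sigma$ and $E(\nu\mid U)=0$. The second expression therefore equals $\{\delta+\Sigma^{-1}\mathbb P_n(H\nu)\}/\sigma+o_p(n^{-1/2})$. Multiplying the two expansions gives the influence function (8), and the central limit theorem applies.

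*The second estimator.* Put

$$
\iota=h^{\min(s,1)}+n^{-1/2},\qquad \rho_k=\iota^{k+1}+h^{s_\psi}+n^{-1/2},
$$

so that $\rho_k=O(\iota)$. We show by induction that, at the true bin moments,

$$
\omega_k(u)=\frac{t_k\{1+\alpha_k(u)\}}{\sigma\psi(u)},\qquad t_k=1+O_p(\iota),\qquad \|\alpha_k\|_\infty=O_p(\rho_k), \tag{11}
$$

where $t_k$ does not depend on $u$. Lemma 2 gives this for $k=0$, with $t_0=1$.

There are finitely many stages. We may therefore work on an event of arbitrarily high probability on which all earlier $O_p$ bounds hold with fixed constants. Conditional on the earlier subsamples, the functions estimated at stage $k$ are admissible. Indeed, they are finite compositions of smooth operations with bounded inputs, and all denominators are bounded away from zero. By Lemma 1(a), we may also take their estimation errors to be $O(n^{-1/2})$.

Drop the index $k$, and take expectations over a new observation with all estimates fixed. By (3), $\hat\vartheta=t\delta/\sigma+O(\rho)$. Write $V=V_\circ+Q$, where

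$$
V_\circ=\frac t\sigma(\gamma_0+\gamma^{\mathrm T}X+e),\qquad
Q=\frac t\sigma\alpha(U)Y-\left(\hat\vartheta-\frac t\sigma\delta\right)^{\mathrm T}Z.
$$

The pair $(X,V_\circ)$ is independent of $U$, and

$$
E(Q^2\mid U)=O(\rho^2),\qquad E(eQ\mid U)=t\sigma\alpha(U). \tag{12}
$$

By (2), $E\tilde X_r=EX_r$ and $E(\tilde X_rV_\circ)=E(X_rV_\circ)$. The constants

$$
\kappa_r=E\{X_r(V_\circ-\hat c_r)\},\qquad \kappa_*=EV_\circ^2-\hat c_*
$$

are consequently $O(\rho)$. We also have

$$
\begin{aligned}
E(V^2-\hat c_*\mid U)&=2E(V_\circ Q\mid U)+\kappa_*+O(\rho^2),\\
E\{X_r(V-\hat c_r)\mid U\}&=E(X_rQ\mid U)+\kappa_r=O(\rho).
\end{aligned}
$$

Lemma 2 and (11) give $\omega\beta_r\phi_r=t\gamma_r/\sigma+O(\iota)$. Thus the approximation error of $\phi_r$ enters (6) only as a multiplier of a quantity of order $\rho$. Put $\bar\kappa=\kappa_*/2-(t/\sigma)\sum_{r=0}^p\gamma_r\kappa_r$, a constant of order $\rho$. Then

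$$
\begin{aligned}
\tfrac12E(\Psi\mid U)
&=E\left\{\left(V_\circ-\frac t\sigma\sum_{r=0}^p\gamma_rX_r\right)Q\,\middle|\,U\right\}+\bar\kappa+O(\iota\rho)\\
&=t^2\alpha(U)+\bar\kappa+O(\iota\rho),
\end{aligned}
$$

by (12). Since $t^2=1+O(\iota)$,

$$
E\{\omega(1-\Psi/2)\mid U\}
=\frac{t(1+\alpha)(1-\alpha-\bar\kappa)}{\sigma\psi}+O(\iota\rho)
=\frac{t(1-\bar\kappa)}{\sigma\psi}+O(\iota\rho).
$$

In each bin, $1/\psi$ is within $O(h^{s_\psi})$ of a polynomial of degree $D$. Lemma 2 therefore yields

$$
\omega_{k+1}=\frac{t_k(1-\bar\kappa)}{\sigma\psi}+O(\iota\rho_k+h^{s_\psi}).
$$

This proves (11) at stage $k+1$, with $t_{k+1}=t_k(1-\bar\kappa)$.

The choice of $J$ gives $\rho_J=O(h^{s_\psi}+n^{-1/2})$. By (2), (3) and (11),

$$
E(1/\omega_J)=\sigma/t_J+O(\rho_J),\qquad \mathcal S(\omega_J\tilde Y)=t_J\delta/\sigma+O(\rho_J).
$$

The unknown scale cancels in the product (7). A last application of Lemma 1(a) completes the proof. ∎

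### Proof of Theorems 2 and 3

We compare two mixtures of models, following the general method of Robins et al. (2009) and Tsybakov (2009, Section 2.7). The step specific to PCAR is identity (13) below. It expresses a change of $\delta$ through changes in the conditional moments of the distortions given the predictors.

*Step 1: four families.* Let $U$ be uniform, and let $X_1,\ldots,X_p$ be independent with density

$$
f_1(x)\propto\exp[-1/\{(x-1)(2-x)\}],\qquad 1<x<2.
$$

Let $g_i(u)\in\{-1/2,1/2\}$ be half the $i$th Rademacher function of the first coordinate of $u$. For $i\le q\le\ell$, these functions are centered, orthogonal and constant on strata.

All $Z_i$ take values $\pm1$. Given $U$, let $Z_2,\ldots,Z_q$ be independent of each other and of everything else, with means $g_i(U)$. Give these variables and $X_2,\ldots,X_p$ zero coefficients, and take $\phi_r=1$ for $r\ge2$. They carry no information and are omitted below.

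Write $(x,z,y)$ for a value of $(\tilde X_1,Z_1,\tilde Y)$. Put $\pi_0(z)=(1+gz)/2$, where $g=g_1(u)$, except that $g=0$ in Case 3. For a small parameter $\lambda$ and a standard normal $\varepsilon$, consider the following responses.

| Case | Used for | Response $Y$ |
|---|---|---|
| 1 | $s_\psi<d/2$ and $s_\phi<d/4$ | $X_1+(1+\lambda)Z_1+\varepsilon$ |
| 2 | $s_\psi<d/4$ | $(1+\lambda)Z_1+\varepsilon'$ |
| 3 | Theorem 3(i) | $X_1+(1+\lambda)Z_1+\varepsilon$ |
| 4 | Theorem 3(ii) | $2+\lambda/2+(1+\lambda)Z_1+(1+\lambda Z_1/2)\varepsilon$ |

Cases 1 and 2 together cover $s^*<d/2$. Both $\varepsilon$ and $\varepsilon'$ are independent of $(X,Z,U)$. The density of $\varepsilon'$ is $f_2+\lambda f_3$, where

$$
f_2(t)\propto(1+t^2)^{-4}\exp(\arctan t),\qquad f_3=-6f_2'-2(tf_2)''.
$$

The function $f_3$ integrates to zero, and $f_3/f_2$ is a bounded rational function. Thus $f_2+\lambda f_3$ is a density with bounded sixth moment for small $\lambda$. Its mean is absorbed into $\gamma_0$.

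Let $f(x,y\mid z;a,b,\lambda)$ be the density of $\tilde X_1=X_1/(1+b)$ at $x$, multiplied by the conditional density at $y$ of $\tilde Y=(1+a)Y$ given $\tilde X_1=x$ and $Z_1=z$.

*Step 2: a matching identity.* In each case we find functions $T_0,\ldots,T_4$ of $(x,z)$, allowed to depend on $g$, such that at $a=b=\lambda=0$,

$$
T_0f+T_1\partial_af+T_2\partial_a^2f+T_3\partial_bf+T_4\partial_b^2f+\partial_\lambda f=0. \tag{13}
$$

We also need the means $\bar T_i=\sum_z\pi_0(z)T_i(x,z)$ to be free of $x$, with $\bar T_0=0$. This is what permits $X$ to remain independent of $U$. Functions not specified below are zero.

In Cases 1 and 3, put $t=y-x-z$, $S_1=1+xf_1'/f_1$ and $S_2=(2xf_1'+x^2f_1'')/f_1$. Differentiation gives

$$
\begin{aligned}
\partial_af/f&=t^2-1+(x+z)t,&\qquad \partial_\lambda f/f&=zt,\\
\partial_bf/f&=S_1+xt,&\qquad \partial_b^2f/f&=S_2+2S_1xt+x^2(t^2-1).
\end{aligned}
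$$

Choose

$$
T_1=-\frac{g(z-g)}{1-g^2},\qquad T_4=-\frac{T_1}{x^2},\qquad
T_3=-\frac{(x+z)T_1+z}{x}-2S_1T_4,
$$

and $T_0=-S_1T_3-S_2T_4$. The coefficients of $t^2-1$, $t$ and $1$ in (13) vanish. Under $\pi_0$, the means of $T_1$, $zT_1$ and $z$ are $0$, $-g$ and $g$. Hence every $\bar T_i$ is zero. In Case 3, $T_1=T_4=0$.

In Case 2, take $T_1=-6z$ and $T_2=z$. With $t=y-z$, the derivatives $\partial_af$, $\partial_a^2f$ and $\partial_\lambda f$ equal $f_1(x)$ times

$$
-\{(t+z)f_2\}',\qquad \{(t+z)^2f_2\}'',\qquad -zf_2'+f_3,
$$

respectively. Since $z^2=1$, the left side of (13), divided by $f_1(x)$, is

$$
z\left[6tf_2+\{(1+t^2)f_2\}'-f_2\right]'+\left[6f_2'+2(tf_2)''+f_3\right].
$$

The first bracket vanishes because $\{(1+t^2)f_2\}'=(1-6t)f_2$. The second vanishes by the definition of $f_3$.

In Case 4, with $t=y-2-z$,

$$
\partial_af/f=t^2-1+(2+z)t,\qquad \partial_\lambda f/f=z(t^2-1)/2+(z+1/2)t.
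$$

Thus $T_1=-z/2$ gives (13).

In every case, at most one of $T_2,T_4$ is nonzero, and $\bar T_1$ is a constant multiple of $g$.

*Step 3: two priors.* For a small $c_0\in(0,1/6)$, put

$$
\Delta=n^{-1/2+c_0},\qquad \tau=n^{-3c_0},\qquad \Lambda=\log^3n.
$$

Divide $[0,1]^d$ into cells of side $h_0$, where $1/h_0$ is even and $h_0^d\asymp n^{-1-3c_0}$. The function $g$ is constant on each cell. Choose a smooth function $\Omega:[0,1]^d\to[0,1]$, the same on every cell, which vanishes near cell boundaries and equals one outside a set of measure $O(\tau)$. Its derivatives of order $i$ can be taken to be $O\{(\tau h_0)^{-i}\}$.

Fix the hypothesis $\theta\in\{-1,1\}$ and set $\lambda=\theta\Delta$. In each cell, independently, draw independent uniform signs $w,\zeta_1,\ldots,\zeta_4$. Put $\xi_i=\bar T_i+\Lambda\zeta_i$ and

$$
a=\theta\Delta\xi_1+w\{2\Delta(2\Lambda+\theta\xi_2)\}^{1/2},\qquad
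b=\theta\Delta\xi_3+w\{2\Delta(2\Lambda+\theta\xi_4)\}^{1/2}. \tag{14}
$$

Whenever $T_i\equiv0$, the entire summand containing $\xi_i$ is omitted. Define $\psi=1+\Omega a$ and $\phi_1=(1+\Omega b)^{-1}$ in that cell.

Let $I_n=\{x:(x-1)(2-x)\ge1/(4\log n)\}$. For $x\in I_n$, generate $Z_1$ given $\tilde X_1=x$ and $U$ with probabilities

$$
\pi_0(z)\{\varpi(x,z)+\theta\Delta T_0(x,z)\},\qquad
\varpi=1+\Lambda^{-1}\sum_{i=1}^4\zeta_i(T_i-\bar T_i). \tag{15}
$$

For $x\notin I_n$, use $\pi_0$. The probabilities sum to one. On $I_n$ we have $T_1,\ldots,T_4=O(\log^2n)$ and $T_0=\tilde O(1)$, so they converge uniformly to $\pi_0$.

Finally, divide $\psi$ and $\phi_1$ by their means $\bar\psi$ and $\bar\phi_1$, and multiply $Y$ and $X_1$ by these means, respectively. This enforces (2) without changing the observed law. Both means tend to one uniformly.

We check that the resulting models belong to the required classes. A perturbation of amplitude $\tilde O(\Delta)$ has $C^{s'}$ norm

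$$
\tilde O\{\Delta(\tau h_0)^{-s'}\}=\tilde O\left(n^{-1/2+c_0+s'\{3c_0+(1+3c_0)/d\}}\right).
$$

This tends to zero if $s'<d/2$ and $c_0$ is small. For amplitude $\tilde O(\Delta^{1/2})$, the same holds if $s'<d/4$. Up to logarithms, the amplitudes of $(a,b)$ in the four cases are

$$
(\Delta,\Delta^{1/2}),\qquad(\Delta^{1/2},0),\qquad(0,\Delta),\qquad(\Delta,0).
$$

Hence (A4) holds in each case.

Given $U$, the law of the predictors converges uniformly to a product law with nondegenerate components, which gives (A5). Except in Case 3, $\Sigma\to I/4$, which gives (A6). Conditions (A1)–(A3) hold for large $K$, with the permitted change of error in Case 4.

The first coordinate of $\delta$ is $\bar\psi(1+\theta\Delta)$. The prior mean of $a$ is $\theta\Delta\bar T_1$, and $\int\Omega g=0$. Thus $\bar\psi-1$ has prior mean zero. Its variance is $\tilde O(\Delta h_0^d)=o(\Delta^2)$, and so

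$$
\delta_1=1+\theta\Delta+o_p(\Delta) \tag{16}
$$

under the prior indexed by $\theta$.

*Step 4: conclusion.* By Lemma 3, the total variation distance between the two mixture laws of the sample tends to zero. The test that estimates $\theta$ by the sign of $\hat\delta_1-1$ therefore has average error probability at least $1/2-o(1)$. By (16), outside an event of vanishing probability, an error implies $|\hat\delta_1-\delta_1|\ge\Delta/2$. This proves (9) for every $c\in(0,c_0)$. ∎

## 6 Discussion

Dependence between the undistorted predictors and the confounder has two roles in PCAR. Within bins it creates bias, while between strata it supplies an instrument. Under (A1)–(A6), the polynomial order $n^{-1/2}$ is attainable for $\delta$ exactly when $\max\{s_\psi,2\min(s_\psi,s_\phi)\}\ge d/2$.

The two parts of the lower bound have different causes. In Case 1, a predictor distortion of size $\Delta^{1/2}$ changes the residual variance by order $\Delta$. With normal errors, this imitates a response distortion of size $\Delta$. In Case 2, a change in the spread of the response distortion is enough, for a suitable error density. Both constructions use rough dependence of $Z$ on $U$, so they are consistent with the theorems of Şentürk and Nguyen (2009).

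Several questions remain. On the boundary $s^*=d/2$, we obtain $n^{-1/2+c}$ for every $c>0$, but not the exact root-$n$ rate. Below it, we prove a polynomial loss without identifying the minimax exponent. The results concern $\delta$, and the corresponding region for $\gamma$ may differ. The estimators use known smoothness indices and are designed to establish attainability. We have not studied their efficiency or finite sample behavior.

## Appendix

### Lemma 1

*Assume (A1)–(A4) and $n^\eta\le m\le n^{1-\eta}$. Let $F$ be admissible, and put $T=EF(O,\mu_{j(U)})$.*

*(a) $\hat E(F)-T=O_p(n^{-1/2})$, uniformly over models and functions with the same constants.*

*(b) For a fixed model, suppose also that $\max_j|E_j\partial_\mu F(O,\mu_j)|\to0$ and $F(O,\mu_{j(U)})\to F^\circ(O)$ in $L_2$. Then*

$$
\hat E(F)-T=\mathbb P_nF^\circ-EF^\circ+o_p(n^{-1/2}).
$$

### Proof

Consider one rotation. By (A1) and the binomial Chernoff bound, with probability tending to one every part has at least $cn/m$ observations in every bin. Also $E_j|W|^2\le C$.

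Put $\varrho=C(m\log n/n)^{1/2}$ with $C$ large. By Chebyshev's inequality, a given coordinate of a group mean is within $\varrho$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $n^{-2}$. Hence $\max_j|\hat\mu_j-\mu_j|=O(\varrho)$ with probability tending to one.

On these events, condition on part 0 and on the bin labels in parts $1,\ldots,N-1$. The $\bar W_{jk}$ are independent, with means $\mu_j$ and variances $O(m/n)$. For $k\ge1$, the tensor

$$
(\bar W_{j1}-\hat\mu_j)\otimes\cdots\otimes(\bar W_{jk}-\hat\mu_j)
$$

therefore has mean $(\mu_j-\hat\mu_j)^{\otimes k}$ and total variance $O(\varrho^{2k-2}m/n)$.

Let $p_j\le K/m$ be the probability of bin $j$. Put $\bar T=\sum_jp_jE_j\hat F_j(O)$, where $O$ is a new observation. By Taylor's theorem, the conditional mean of $\bar T$ is $T+O(\varrho^N)$. Here $\varrho^N=o(n^{-1/2})$, because $N\eta>1$. By independence across bins, the conditional variance is

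$$
O\left(\sum_jp_j^2\,m/n\right)=O(1/n).
$$

Since $\tilde Y$ has a bounded conditional fourth moment, $\hat F_{j(U)}(O)$ has a bounded second moment. Its average over part $N$ thus differs from $\bar T$ by $O_p(n^{-1/2})$. This proves (a).

Under (b), the coefficient $E_j\partial_\mu F(O,\hat\mu_j)$ of the linear term tends to zero uniformly in $j$. The tensors of higher order have variance $o(m/n)$. Consequently $\bar T-T=o_p(n^{-1/2})$. Moreover, $\hat F_{j(U)}(O)-F^\circ(O)$ tends to zero in conditional mean square, so its centered average over part $N$ is $o_p(n^{-1/2})$. Averaging over the rotations proves (b). ∎

### Lemma 2

*Under (A1)–(A5), $\|\Pi\xi\|_\infty\le C\|E(\xi\mid U)\|_\infty$. Furthermore, uniformly over bins,*

$$
\begin{aligned}
\beta_r&=\gamma_r\psi/\phi_r+O(h^s),&\qquad G&=\psi M+O(h^s),\\
\bar ER^2&=\sigma^2\psi^2+O(h^{2s}),&\qquad v&=\sigma^2\psi^2+O(h^s).
\end{aligned}
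$$

*The Gram matrices defining $\Pi$ and $G$ have eigenvalues bounded away from zero.*

### Proof

Let $L(U)$ list the monomials of degree at most $D$ in the local coordinates. Their conditional density is at least $K^{-2}$, so $E_j(LL^{\mathrm T})\succeq cI$. For $\tilde\chi=(1,\tilde X^{\mathrm T},Z^{\mathrm T})^{\mathrm T}$, conditions (A4) and (A5) give $E(\tilde\chi\tilde\chi^{\mathrm T}\mid U)\succeq cI$. The Gram matrix of $L\otimes\tilde\chi$ is therefore also bounded below.

All regressors are bounded. In either regression, a uniform perturbation of the conditional mean of the response thus changes the coefficients by at most a constant times the size of that perturbation. This proves the bound on $\Pi$.

Now

$$
\bar E\tilde Y=\sum_{r=0}^p\gamma_r\frac\psi{\phi_r}\tilde X_r+\psi\,\delta^{\mathrm T}Z.
$$

Its coefficient functions have bounded $C^s$ norms. In each bin they are within $O(h^s)$ of Taylor polynomials of degree at most $D$, which proves the claims for $\beta_r$ and $G$. Finally, $R=\psi e+(\psi M-G)$ gives

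$$
\bar ER^2=\sigma^2\psi^2+(\psi M-G)^2.
$$

Applying $\Pi$ and approximating $\psi^2$ by its Taylor polynomial proves the claim for $v$. ∎

### Lemma 3

*In each of Cases 1–4, the Hellinger distance between the two mixture laws of the sample defined by (14) and (15) tends to zero. So does their total variation distance.*

### Proof

Call an observation *regular* if $x\in I_n$ and, in the cases with normal errors, $|y|\le\log n$. Since $|X_1-\tilde X_1|=\tilde O(\Delta^{1/2})$, the event $\tilde X_1\notin I_n$ implies $(X_1-1)(2-X_1)\le1/(3\log n)$ for large $n$. The form of $f_1$ and the normal tail bound show that an observation is irregular with probability $O(n^{-2})$, uniformly in $U$ and in the signs.

At regular observations, the derivatives of $\log f$ of orders one to three in $(a,b,\lambda)$ are $\tilde O(1)$ when these parameters are $\tilde O(\Delta^{1/2})$. For $f_1$ and the normal density, this follows from the definition of regularity. In Case 2 it holds for all $y$, because the $i$th derivatives of $\log f_2$ and $f_3/f_2$ are $O\{(1+|t|)^{-i}\}$ for $i\ge1$. We may therefore expand $f$ with relative remainders.

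Condition on $U_1,\ldots,U_n$, whose law is the same under both hypotheses. The mixtures factor over cells, and squared Hellinger distance is subadditive over products. The irregular observations contribute $O(n^{-1})$ in total. We bound the remaining contribution of each cell.

First consider any cell with at most $\log n$ observations. Given the signs, the density of each regular observation is

$$
\pi_0\varpi f(0)\{1+w\,\tilde O(\Delta^{1/2})+\tilde O(\Delta)\},
$$

where $f(0)$ denotes $f$ at $a=b=\lambda=0$, and the coefficient of $w$ does not depend on $w$. On multiplying these densities and averaging over $w$, the term linear in $w$ disappears. Both mixture densities thus equal

$$
\{1+\tilde O(\Delta)\}\,E_\zeta\prod\pi_0\varpi f(0).
$$

The last factor does not depend on $\theta$ and has integral at most one over the regular set. Such a cell contributes $\tilde O(\Delta^2)$.

Next consider a cell with exactly one observation, located where $\Omega=1$. Expand $f$ to second order in (14) and average over $w$. The result is

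$$
f+2\Delta\Lambda\ddot f
+\theta\Delta\left(\xi_1\partial_af+\xi_2\partial_a^2f+\xi_3\partial_bf+\xi_4\partial_b^2f+\partial_\lambda f\right)
+\tilde O(\Delta^{3/2})f.
$$

All functions here are evaluated at zero, and terms with $T_i\equiv0$ are omitted. The function $\ddot f$ is $\partial_b^2f$ in Case 1, $\partial_a^2f$ in Case 2, and zero otherwise. There is no mixed derivative term of order $\Delta$, since at most one square root occurs in (14).

Multiply by (15) and average over $\zeta$. We have $E_\zeta\varpi=1$ and $E_\zeta(\varpi\xi_i)=T_i$. The coefficient of $\theta\Delta$ is therefore $\pi_0$ times the left side of (13), which is zero. Such a cell contributes only $\tilde O(\Delta^3)$.

The expected number of cells with at least two observations is at most $n^2h_0^d$. The expected number of observations with $\Omega\ne1$ is $O(n\tau)$. The expected number of cells with more than $\log n$ observations is at most $h_0^{-d}(nh_0^d)^{\log n}=o(1)$, and each contributes at most 2. Averaging over the confounders, the squared Hellinger distance is at most

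$$
\tilde O\{n\Delta^3+\Delta^2(n^2h_0^d+n\tau)\}+o(1)
=\tilde O(n^{-1/2+3c_0}+n^{-c_0})+o(1).
$$

This tends to zero because $0<c_0<1/6$. Total variation is bounded by Hellinger distance. ∎
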